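# Nearly Quadratic Query Lower Bounds for the General Graph Partition Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Graph Partition Problem of Goldreich, Goldwasser and Ron asks whether a graph has a partition into $k$ parts whose sizes and pairwise edge counts lie in prescribed intervals. Every such property can be tested with $\mathrm{poly}(k/\epsilon)$ adjacency queries. We show that the best exponent of $k$ tends to $2$ as the distance parameter $\epsilon$ tends to $0$.

Specifically, there is a constant $C$ such that, for every integer $r\ge2$, every $k\ge C^r$ and every $\epsilon\le C^{-r}$, an explicit partition property (depending on $r$, $k$ and $\epsilon$) requires $C^{-r}k^{2-2/r}/\epsilon^2$ queries. This holds for adaptive testers with two-sided error. We also give a non-adaptive upper bound of $\tilde O(k^2/\epsilon^2+k/\epsilon^4)$. Hence the worst-case query complexity is $k^{2\pm o(1)}/\epsilon^2$ whenever $k^{-1/2}\le\epsilon=o(1)$. For estimating the distance to the property, the complexity is $\tilde\Theta(k^2/\epsilon^2)$ whenever $k^{-1/2}\le\epsilon\le c/\log^7k$, for a constant $c>0$.

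# Chapter 1: Introduction

This paper concerns the most general of the graph problems treated by Goldreich, Goldwasser and Ron [GGR98].

> An interval is prescribed for the size of each of $k$ parts, and for the number of edges inside each part and between every two parts. Given query access to the adjacency matrix of a graph, distinguish the case that some partition of its vertices respects all the intervals from the case that the graph is $\epsilon$-far from having such a partition.

The tester of [GGR98] makes $(k/\epsilon)^{O(k)}$ queries. Its authors point out that their testers for special cases are much cheaper. For $k$-way cuts, for instance, the dependence on $k$ is polylogarithmic. Shapira and Stagni [SS24] reduced the general bound to $\mathrm{poly}(k/\epsilon)$, and showed that some polynomial dependence on $k$ is necessary. We ask which polynomial.

One might expect a nearly linear answer. A partition is subject to about $k^2$ constraints, but a partition that violates them substantially is exposed by checking a few at random. Moreover, isomorphism to a known $k$-vertex graph also involves $k^2$ constraints, and it can be tested with $\tilde O(\sqrt k)$ queries for constant $\epsilon$ [FM08]. We know of no earlier lower bound for partition properties that is superlinear in $k$.

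**The parameters.** Let $Q_{\rm test}(k,\epsilon)$ be the query complexity of testing the hardest partition property with $k$ parts. Let $Q_{\rm est}(k,\epsilon)$ be the corresponding complexity of estimating the distance to the property within $\pm\epsilon$. Algorithms may be adaptive, may err with probability $1/3$, and have unlimited running time. All our bounds are unconditional.

## 1.1 The Cost of Many Parts

We prove the following.

**Testing.** For sufficiently large $k$ and sufficiently small $\epsilon$,
$$Q_{\rm test}(k,\epsilon)\ \ge\ \frac{k^2}{\epsilon^2}\cdot k^{-O(1/\log(1/\epsilon))}\cdot2^{-O(\sqrt{\log k})}.$$
In particular, no bound of the form $f(\epsilon)\cdot k^{2-\alpha}$ with constant $\alpha>0$ holds for all partition properties, whatever the function $f$.

**Estimating the distance.** For sufficiently large $k$ and $\epsilon\le c/\log^7k$, we have $Q_{\rm est}(k,\epsilon)=\Omega\big(k^2/(\epsilon^2\log^{11}k)\big)$.

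**An upper bound.** Both tasks can be performed non-adaptively with $\tilde O(k^2/\epsilon^2+k/\epsilon^4)$ queries. This is $\tilde O(k^2/\epsilon^2)$ when $\epsilon\ge k^{-1/2}$.

The quantity $k^2/\epsilon^2$ is the cost of learning all the edge counts of one *given* partition to total error $\epsilon$. Thus, for $k^{-1/2}\le\epsilon=o(1)$, testing is essentially as expensive as that learning task.

**Our techniques.** A hard input must have many candidate partitions, since one candidate is cheap to check. It must also be impossible to blend the candidates, since blending would average away the violations.

We take $r$ copies of a Paley graph, called *layers*, and blow them up. Some of the constraints force every part to take, essentially, one blown-up vertex from each layer, consistently with the Paley structure. Each layer can still be moved by its own automorphism, which gives many candidates. A spectral argument shows that blending them costs more than it gains.

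Next, we perturb the density of each edge of each layer by a small multiple of a hidden bit. A candidate brings together $r$ bits for each pair of adjacent parts. On a designated set of pairs, the remaining constraints require that these bits are not all zero. If the bits are uniform, every candidate fails on about a $2^{-r}$ fraction of these pairs. If the bits have odd parity under one secret candidate, that candidate never fails. To notice the difference, an algorithm must learn about all $r$ bits of one pair without knowing how the layers are aligned. This is an $r$-fold birthday problem on about $k^2$ items.

## 1.2 Other Related Work

**Special partition properties.** Fiat and Ron [FR21] estimate the distance to hereditary partition properties with $\mathrm{poly}((\log k)/\epsilon)$ queries. For Max-Cut, a sample of $O(\epsilon^{-2})$ vertices suffices [BK26, BW26]. He [He26] shows that estimating Max-Cut takes $\Theta(\epsilon^{-4})$ non-adaptive queries and $\Omega(\epsilon^{-3})$ adaptive ones. See [GS25] for a survey of earlier work.

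**Sources of the methods.** Hiding an alignment behind a birthday bound goes back at least to the lower bound for testing concatenations of two palindromes [AKNS01]. Our parity condition is the usual XOR secret sharing. The upper bound follows the minimax and symmetrization argument of Bender and Krauthgamer [BK26]. We combine it with sup-norm covering numbers of linear classes, as in Zhang [Zha02]. Such covers were used to control maxima of $k$ functions by Foster and Rakhlin [FR19].

# Chapter 2: Definitions and Observations

Graphs are simple and have $N$ vertices. The distance between two graphs is the fraction of the $N^2$ ordered pairs on which they differ. We take $N$ large in terms of the property and $\epsilon$, and additive $o(1)$ terms refer to $N\to\infty$.

For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We write $\|\cdot\|_F$ for the Frobenius norm, $J$ for the all-ones matrix, and $y_+$ for $\max(y,0)$.

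**Definition 2.0.1** (partitions and profiles): Let $G$ have adjacency matrix $A$, and let $\nu$ be a probability vector on its vertices. A *$\nu$-partition* is a tuple $x=(x_1,\dots,x_k)$ of non-negative vectors with sum $\nu$. Its *profile* consists of the numbers
$$\rho_a(x)=\|x_a\|_1\qquad\text{and}\qquad\varrho_{ab}(x)=x_a^\top Ax_b .$$
We write $\mu$ for the uniform probability vector. An ordinary partition $(V_1,\dots,V_k)$ is identified with the $\mu$-partition $x_a=\mathbf 1_{V_a}/N$.

**Definition 2.0.2** (partition properties): Let $\Phi$ prescribe a closed interval for each $\rho_a$ and each $\varrho_{ab}=\varrho_{ba}$. A pair $(\rho,\varrho)$ is *admissible* if it respects these intervals, $\rho$ is a probability vector, and $0\le\varrho_{ab}\le\rho_a\rho_b$. We assume that an admissible pair exists. The class $\mathcal{GP}_\Phi$ consists of the graphs having an ordinary partition whose profile is within $\ell_1$-distance $10k^2/N$ of an admissible pair.

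The allowance $10k^2/N$ removes divisibility issues, which [GGR98] handles by splitting a few vertices. Our lower bounds hold with or without it. Also, [GGR98] counts both directions of an edge between distinct parts, which only rescales the intervals.

**Proposition 2.1** *Up to $o(1)$, the distance from $G$ to $\mathcal{GP}_\Phi$ is the minimum of $\|\varrho-\varrho(x)\|_1$ over all $\mu$-partitions $x$ and all admissible $(\rho,\varrho)$ with $\rho(x)=\rho$.*

**Proof:** Suppose that a partition witnesses $G'\in\mathcal{GP}_\Phi$. Its profiles in $G$ and in $G'$ differ by at most the distance between these graphs. Moving $o(1)$ mass makes its sizes exact, which gives one inequality.

Conversely, given $x$, place the vertices in parts independently according to $x$. With high probability this changes the profile by $o(1)$. Move $o(N)$ vertices to correct the sizes. Then add or delete edges separately for each pair of parts. ∎

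# Chapter 3: Testing Partitions into Many Parts

## 3.1 The Lower Bounds

Throughout, $C$ is a sufficiently large absolute constant.

**Theorem 3.1** *For every integer $r\ge2$, every $k\ge C^r$ and every $0<\epsilon\le C^{-r}$,*
$$Q_{\rm test}(k,\epsilon)\ \ge\ C^{-r}\cdot k^{2-2/r}/\epsilon^2 .$$

**Theorem 3.2** *For every integer $r\ge2$, every $k\ge(Cr)^{13}$ and every $0<\epsilon\le(Cr)^{-7}$,*
$$Q_{\rm est}(k,\epsilon)\ \ge\ (Cr)^{-11}\cdot k^{2-2/r}/\epsilon^2 .$$

**Organization of the proof.** One construction, with a threshold parameter $t$, yields both theorems. We define a property and two distributions on graphs. We then show that their distances to the property differ, and that few queries cannot tell them apart.

### 3.1.1 The Property and the Two Distributions

Fix an integer $1\le t\le r-1$, and let $j$ be the sum of $r$ uniform bits. Define
$$\psi(j)=(t-j)_+,\qquad\bar\psi=\mathbb E\,\psi(j),\qquad\Delta=2^{-r}\binom{r-2}{t-1}.$$

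**Claim 3.1.1** *Conditioned on $j\equiv t\pmod2$, the expectation of $\psi(j)$ is $\bar\psi-\Delta$.*

**Proof:** The conditional expectation equals $\mathbb E[(1+(-1)^{j-t})\psi(j)]$. The second difference $\psi(j)-2\psi(j+1)+\psi(j+2)$ is $1$ at $j=t-1$ and $0$ elsewhere. Summing by parts twice gives
$$\sum_j(-1)^j\binom rj\psi(j)=(-1)^{t-1}\binom{r-2}{t-1},$$
and the claim follows. ∎

From now on we assume
$$k\ge(20r)^9/\Delta^4\qquad\text{and}\qquad\epsilon\le\Delta/(10r)^6. \tag{3.1}$$
Set $\gamma=1300r^3\epsilon/\Delta$, so that $\gamma\le1/(240r^3)$.

**The Paley matrix.** Let $p$ be the least power of $5$ that is at least $65r$, and let $\ell=(p-1)/2$. Then $p<325r$, and $\ell$ is even and at least $32r$. Let $q$ be the largest power of $p$ not exceeding $k$. By (3.1),
$$q\ \ge\ k/(325r)\ \ge\ (10r)^8/\Delta^4. \tag{3.2}$$

For $a,b\in\mathbb F_q$, let $H_{ab}$ be the quadratic character of $a-b$, with $H_{aa}=0$. Since $q\equiv1\pmod4$, the matrix $H$ is symmetric. It satisfies the standard identities
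$$H\mathbf 1=0\qquad\text{and}\qquad H^2=qI-J.$$
Thus its operator norm is $\sqrt q$, and $\|H\|_F^2=q(q-1)$.

Call $\{a,b\}$ a *Paley pair* if $H_{ab}=1$, and call it *marked* if $a-b$ is a non-zero $\ell$-th power. The latter condition is symmetric because $2\ell$ divides $q-1$. Marked pairs are Paley pairs because $\ell$ is even. Each element lies in $(q-1)/\ell$ marked pairs, so the set $M$ of unordered marked pairs satisfies
$$|M|=\frac{q(q-1)}{p-1}\ \ge\ \frac{q^2}{325r}. \tag{3.3}$$
Let $\Gamma$ be the group of maps $u\mapsto\alpha u+\beta$ in which $\alpha$ is a non-zero $\ell$-th power. It preserves $H$ and acts transitively on $M$.

**The property.** There are $q$ parts of size exactly $N/q$, indexed by $\mathbb F_q$. The other $k-q$ parts are empty. Writing $d_{ab}=q^2\varrho_{ab}$ for the edge density between parts $a$ and $b$, we require
$$\begin{aligned}
d_{ab}&\le\frac12+\frac{H_{ab}}{4r}+\epsilon&&\text{if }H_{ab}\ne1\text{ (including }a=b),\\
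d_{ab}&\ge\frac12+\frac1{4r}+\frac{\gamma t}{r^2}-\epsilon&&\text{if }\{a,b\}\text{ is marked}.
\end{aligned}\tag{3.4}$$
There are no other constraints. This defines $\Phi$.

**The graphs.** Let $N$ be a multiple of $rq$. Divide the vertices into equal *blocks* indexed by $(i,u)\in[r]\times\mathbb F_q$. We call $i$ the *layer* of the block. The algorithm may know this division.

Let $F$ consist of one bit $F_i(e)$ for each layer $i$ and each Paley pair $e$. Regard $F_i$ as a symmetric $q\times q$ matrix that vanishes outside the Paley pairs. Define
$$\widehat H=\mathrm{diag}(H,\dots,H),\qquad\widehat F=\mathrm{diag}(F_1,\dots,F_r),\qquad W=\tfrac12J+\tfrac14\widehat H+\gamma\widehat F.$$
Given $F$, join every two vertices independently, with the probability that $W$ assigns to their blocks. The two distributions differ only in the choice of $F$.

- Under $\mathcal D_0$, the bits are independent and uniform.
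- Under $\mathcal D_1$, first choose $\sigma_1,\dots,\sigma_r\in\Gamma$ independently and uniformly. Then choose $F$ uniformly subject to $\sum_iF_i(\sigma_ie)\equiv t\pmod2$ for every $e\in M$.

The parity conditions of different marked pairs involve disjoint sets of bits.

**Assignments.** An *assignment* is a non-negative $q\times rq$ matrix $X$ with column sums $1$ and row sums $r$. It records the fraction of each block that is placed in each part. It is *integral* if its entries are $0$ or $1$. Put
$$T(X)=X\widehat HX^\top-rH\qquad\text{and}\qquad Z(X)=X\widehat FX^\top.$$
With both sums ranging over ordered pairs, define
$$\mathrm{viol}(X)=\sum_{H_{ab}\ne1}\Big(\frac{T_{ab}}4+\gamma Z_{ab}\Big)_++\sum_{\{a,b\}\in M}\Big(\gamma(t-Z_{ab})-\frac{T_{ab}}4\Big)_+. \tag{3.5}$$
Finally, let $\delta(F)=\min_X\mathrm{viol}(X)/(r^2q^2)$.

**Claim 3.1.2** *For every $F$, with probability $1-o(1)$ the graph $G$ satisfies*
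$$\delta(F)-\epsilon-o(1)\ \le\ \mathrm{dist}(G,\mathcal{GP}_\Phi)\ \le\ \delta(F)+o(1).$$
*If some integral assignment has $\mathrm{viol}=0$, then $G\in\mathcal{GP}_\Phi$ with probability $1-o(1)$.*

**Proof:** By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the number of edges between every two vertex sets is within $O(N^{3/2})$ of its expectation. By bilinearity, every $\mu$-partition with assignment $X$ then has
$$d_{ab}=\frac{(XWX^\top)_{ab}}{r^2}+o(1)=\frac12+\frac{H_{ab}}{4r}+\frac{T_{ab}/4+\gamma Z_{ab}}{r^2}+o(1).$$
Without the terms $\pm\epsilon$ in (3.4), Proposition 2.1 would give distance $\delta(F)+o(1)$. Those terms reduce the distance by at most $\epsilon$. They also absorb the $o(1)$ errors when $\mathrm{viol}=0$. ∎

### 3.1.2 Rounding an Assignment

There are too many fractional assignments for a union bound, so we round them. Since $\gamma$ may be arbitrarily small, the rounding error must be proportional to the violation, with no additive term.

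For an integral assignment $\Pi$, let $n_{ab}$ count the triples $(i,u,v)$ such that $H_{uv}=1$, block $(i,u)$ is in part $a$, and block $(i,v)$ is in part $b$. A Paley pair $(a,b)$ is *regular* for $\Pi$ if $T(\Pi)_{ab}=0$ and $n_{ab}=r$. Regularity does not depend on $F$.

**Lemma 3.1.3** *Let $X$ be an assignment, and let $\theta=-\langle T(X),H\rangle$. Then $\theta\ge0$, and the first sum in (3.5) is at least $\theta/8$. Furthermore, there is an integral assignment $\Pi$ for which the following hold.*

1. *For each of the matrices $T(X)-T(\Pi)$ and $Z(X)-Z(\Pi)$, the absolute values of the entries at ordered marked pairs sum to at most $\theta/8$.*
2. *At most $15r^2\theta$ ordered Paley pairs are not regular for $\Pi$.*

**Proof:** We have $X^\top\mathbf 1=\mathbf 1$ and $\widehat H\mathbf 1=0$, so the entries of $T=T(X)$ sum to zero. Hence
$$\theta=\sum_{a,b}T_{ab}(1-H_{ab})\le2\sum_{H_{ab}\ne1}(T_{ab})_+.$$
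Since $Z\ge0$, the first sum in (3.5) is at least $\theta/8$.

Let $X_i$ be the $q\times q$ submatrix of $X$ belonging to layer $i$, and let $Y_i=X_i-J/q$. Using $HJ=JH=0$ and $\langle X_i,J\rangle=q$, we get
$$\langle X_iHX_i^\top,H\rangle=\langle Y_iH,HY_i\rangle\le q\|Y_i\|_F^2=q(\|X_i\|_F^2-1).$$
Summing over the layers gives
$$\theta\ \ge\ q\,(rq-\|X\|_F^2)\ \ge\ 0.$$

The assignments form a transportation polytope with integer margins, so $X$ is a convex combination of integral assignments. One of these, $\Pi$, satisfies $\langle X,\Pi\rangle\ge\|X\|_F^2$. Consequently
$$\|X-\Pi\|_1=2(rq-\langle X,\Pi\rangle)\le2\theta/q. \tag{3.6}$$

For $R\in\{\widehat H,\widehat F\}$, write
$$XRX^\top-\Pi R\Pi^\top=(X-\Pi)RX^\top+\big((X-\Pi)R\Pi^\top\big)^\top.$$
The entries of $RX^\top$ and $R\Pi^\top$ have absolute value at most $r$, and each part lies in at most $q/\ell$ marked pairs. So the marked entries of the difference have absolute sum at most
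$$2\cdot\frac{2\theta}q\cdot\frac{rq}\ell\le\frac\theta8.$$
This is Item 1.

Each row of $RX^\top$ and of $R\Pi^\top$ has absolute sum at most $q$. So (3.6) also gives $\|T(X)-T(\Pi)\|_1\le4\theta$, and therefore $-\langle T(\Pi),H\rangle\le5\theta$.

Let $B=\Pi\widehat H\Pi^\top$. Since $\Pi\Pi^\top=rI$, the operator norm of $B$ is at most $r\sqrt q$. Since $B\mathbf 1=0$, its rank is at most $q-1$. Thus $\|B\|_F\le r\|H\|_F$, and
$$\|T(\Pi)\|_F^2=\|B-rH\|_F^2\le2r\langle rH-B,H\rangle\le10r\theta.$$
The entries of $T(\Pi)$ are integers. Hence the number $m$ of ordered Paley pairs with $T(\Pi)_{ab}\ne0$ is at most $10r\theta$.

Every other Paley pair has $n_{ab}\ge B_{ab}=r$. The sum of all the $n_{ab}$ is exactly $r$ times the number of ordered Paley pairs. So at most $rm$ of these other pairs have $n_{ab}>r$. Altogether, at most $(r+1)m\le15r^2\theta$ ordered Paley pairs are not regular. ∎

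### 3.1.3 The Two Distances

Define
$$\delta_0=\frac{2\gamma|M|}{r^2q^2}\Big(\bar\psi-\frac\Delta4\Big)\qquad\text{and}\qquad\delta_1=\frac{2\gamma|M|}{r^2q^2}\Big(\bar\psi-\frac{3\Delta}4\Big).$$
Claim 3.1.1 implies $\delta_1\ge0$. By (3.3) and the choice of $\gamma$,
$$\delta_0-\delta_1\ \ge\ \frac{\gamma\Delta}{325r^3}=4\epsilon. \tag{3.7}$$

**Lemma 3.1.4** *Under $\mathcal D_0$, we have $\delta(F)\ge\delta_0$ with probability at least $0.99$. Under $\mathcal D_1$, we have $\delta(F)\le\delta_1$ with probability at least $0.99$. If $t=1$, then under $\mathcal D_1$ some integral assignment always has $\mathrm{viol}=0$.*

**Proof:** Consider a sum of at most $|M|$ independent variables with values in $[0,r]$. By Hoeffding's inequality, it deviates from its mean by $\Delta|M|/4$ in a given direction with probability at most
$$\exp\Big(-\frac{\Delta^2|M|}{8r^2}\Big)\le\exp\Big(-\frac{\Delta^2q^2}{2600r^3}\Big)\le q^{-2rq}. \tag{3.8}$$
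The last step uses $q/\ln q\ge\sqrt q\ge10^4r^4/\Delta^2$, which follows from (3.2).

Under $\mathcal D_1$, place block $(i,\sigma_ia)$ in part $a$. Then $T=0$, and $Z$ vanishes outside the Paley pairs. Therefore
$$\mathrm{viol}=2\gamma\sum_{e\in M}\psi\Big(\sum_iF_i(\sigma_ie)\Big).$$
The summands are independent with mean $\bar\psi-\Delta$, and they all vanish if $t=1$. Together with (3.8), this proves both statements about $\mathcal D_1$.

Under $\mathcal D_0$, fix an integral assignment $\Pi$. At a regular marked pair, $Z(\Pi)_{ab}$ is a sum of $r$ distinct bits. Different unordered pairs use disjoint sets of bits. There are at most $q^{rq}$ integral assignments. So by (3.8), with probability at least $0.99$, all of them satisfy
$$\sum\big(\psi(Z(\Pi)_{ab})-\bar\psi\big)\ \ge\ -\Delta|M|/2, \tag{3.9}$$
where the sum is over the ordered regular marked pairs.

Assume this event. Let $X$ be any assignment, and take $\theta$ and $\Pi$ from Lemma 3.1.3. By Item 1, replacing $X$ by $\Pi$ changes the second sum in (3.5) by at most $(\gamma+1/4)\theta/8\le\theta/16$. We keep only the regular pairs in that sum, and apply Item 2 and (3.9). This gives
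$$\mathrm{viol}(X)\ \ge\ \frac\theta8-\frac\theta{16}+\gamma\Big((2|M|-15r^2\theta)\bar\psi-\frac{\Delta|M|}2\Big).$$
Since $\bar\psi\le r$ and $15r^3\gamma\le1/16$, the coefficient of $\theta$ is non-negative. Hence $\mathrm{viol}(X)\ge2\gamma|M|(\bar\psi-\Delta/4)$, as required. ∎

### 3.1.4 The Distributions Are Hard to Distinguish

**Lemma 3.1.5** *Let $s=|M|^{1-1/r}/200$. If an adaptive algorithm makes $Q\le s/(1600\gamma^2)$ queries, then the distributions of its transcript under $\mathcal D_0$ and $\mathcal D_1$ have variation distance less than $0.1$.*

**Proof:** We may assume that the algorithm is deterministic and never repeats a query. The distribution of each answer depends on at most one bit of $F$. So under $\mathcal D_0$ the bits remain independent when conditioned on any transcript. Define
$$m_i(e)=\mathbb E_{\mathcal D_0}\big[(-1)^{F_i(e)}\mid\text{transcript so far}\big]\qquad\text{and}\qquad S=\sum_{i,e}m_i(e)^2.$$

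*Bounding what is learned.* A query that depends on a bit is answered positively with probability $3/4$ or $3/4+\gamma$. Each answer thus has probability at least $1/8$. Suppose that the bit currently equals $1$ with conditional probability $\pi$. By Bayes' rule, the answer changes $\pi$ by at most $8\gamma\pi(1-\pi)\le2\gamma$.

Hence each query changes at most one $m_i(e)$, and changes it by at most $4\gamma$. Under $\mathcal D_0$, each $m_i(e)$ is a martingale that starts at zero.

Interrupt the algorithm as soon as $S\ge s$. This rule depends only on the transcript. At the end of the interrupted run, $\mathbb E_{\mathcal D_0}S\le16\gamma^2Q\le s/100$. So an interruption occurs with probability at most $0.01$ under $\mathcal D_0$. A single query increases $S$ by at most $1\le s$, so we always have $S\le2s$. Below, $m_i(e)$ refers to the end of the interrupted run.

*The likelihood ratio.* Fix $\sigma=(\sigma_1,\dots,\sigma_r)$. The density of $F$ under $\mathcal D_1$ given $\sigma$, relative to $\mathcal D_0$, is
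$$\prod_{e\in M}\Big(1+(-1)^t\prod_i(-1)^{F_i(\sigma_ie)}\Big).$$
Take its conditional expectation given the transcript. By conditional independence, the likelihood ratio of the transcript is
$$L_\sigma=\prod_{e\in M}(1+Y_e),\qquad\text{where}\quad Y_e=(-1)^t\prod_im_i(\sigma_ie).$$

For $e\ne e'$, the product $Y_eY_{e'}$ is the conditional expectation of a product of $2r$ distinct uniform signs. Its mean under $\mathcal D_0$ is therefore zero.

Now let $\sigma$ be uniform and independent of a transcript drawn from $\mathcal D_0$. For each $e$, the pairs $\sigma_1e,\dots,\sigma_re$ are independent and uniform in $M$. Put $S_i=\sum_{e\in M}m_i(e)^2$. Then $\prod_iS_i\le(2s/r)^r\le s^r$, and so
$$\mathbb E\Big(\sum_eY_e\Big)^2=\mathbb E\sum_eY_e^2=|M|\cdot\mathbb E\prod_i\frac{S_i}{|M|}\le|M|\Big(\frac s{|M|}\Big)^r=200^{-r}.$$

By Markov's inequality, except with probability $500\cdot200^{-r}\le0.0125$, we have both $\sum_eY_e^2\le0.01$ and $\sum_eY_e\ge-0.05$. In that case the inequality $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, gives $L_\sigma\ge0.94$.

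The interrupted transcripts therefore have variation distance at most $\mathbb E(1-L_\sigma)_+<0.08$. Removing the interruption adds at most $0.01$. ∎

### 3.1.5 Proof of Theorems 3.1 and 3.2

Assume (3.1). By Claim 3.1.2, Lemma 3.1.4 and (3.7), each of the following holds with probability at least $0.99-o(1)$.

- Under $\mathcal D_0$, the distance to $\mathcal{GP}_\Phi$ is at least $\delta_1+3\epsilon-o(1)$.
- Under $\mathcal D_1$, the distance is at most $\delta_1+o(1)$.
- Under $\mathcal D_1$ with $t=1$, the graph is in $\mathcal{GP}_\Phi$.

Thus an estimator with error $\epsilon$ distinguishes the distributions with advantage greater than $0.3$. If $t=1$, so does a tester. By Lemma 3.1.5, (3.2) and (3.3), the number of queries is at least
$$\frac{|M|^{1-1/r}}{320000\,\gamma^2}=\Omega\Big(\frac{\Delta^2}{r^9}\cdot\frac{k^{2-2/r}}{\epsilon^2}\Big).$$

For Theorem 3.1 take $t=1$, so that $\Delta=2^{-r}$. For Theorem 3.2 take $t=\lceil r/2\rceil$, so that $\Delta\ge1/(4r)$. In both cases the hypotheses of the theorem imply (3.1) when $C$ is large enough. ∎

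## 3.2 The Upper Bound

**Theorem 3.3** *For $k\ge2$ and $0<\epsilon\le1/2$, both $Q_{\rm test}(k,\epsilon)$ and $Q_{\rm est}(k,\epsilon)$ are*
$$O\Big(\frac{k^2}{\epsilon^2}+\frac{k\log^4(k/\epsilon)}{\epsilon^4}\Big),$$
*and this is achieved by non-adaptive algorithms.*

We first sample vertices, and then sample pairs among them. The following lemma, whose proof adapts that of [BK26], justifies the first step.

**Lemma 3.2.1** *Let $\hat\mu$ be the empirical distribution of $n\ge2$ independent uniform vertices $v_1,\dots,v_n$. The set of profiles of $\mu$-partitions and the set of profiles of $\hat\mu$-partitions have expected Hausdorff distance $O(\sqrt{k/n}\,\log^{3/2}n)$ in $\ell_1$.*

**Proof:** For a non-negative vector $\nu$, define
$$\mathcal F(\nu)=\{\beta\mathbf 1+Aw:\ |\beta|\le1,\ |w(v)|\le\nu(v)\text{ for all }v\}.$$
Let $\mathcal G(\nu)$ consist of the pointwise maxima of $k$ members of $\mathcal F(\nu)$. Put
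$$\omega=\sup_{g\in\mathcal G(\mu+\hat\mu)}|\langle\hat\mu-\mu,g\rangle|.$$

*The Hausdorff distance is at most $\omega$.* Let $x$ be a $\hat\mu$-partition. Let $y$ range over $\mu$-partitions, and $f$ over $\mathcal F(\mu+\hat\mu)^k$. By the minimax theorem,
$$\min_y\max_f\sum_a\langle x_a-y_a,f_a\rangle=\max_f\Big(\sum_a\langle x_a,f_a\rangle-\langle\mu,\max_af_a\rangle\Big)\le\omega.$$
Fix a minimizing $y$. Let $\beta_a$ be the sign of $\rho_a(x)-\rho_a(y)$, and let $c_{ab}$ be the sign of $\varrho_{ab}(x)-\varrho_{ab}(y)$. Since $c$ and $A$ are symmetric, the distance between the two profiles equals
$$\sum_a\Big\langle x_a-y_a,\ \beta_a\mathbf 1+A\sum_bc_{ab}(x_b+y_b)\Big\rangle.$$
The functions on the right belong to $\mathcal F(\mu+\hat\mu)$, so this is at most $\omega$. The same argument applies with $\mu$ and $\hat\mu$ exchanged.

*Bounding $\mathbb E\,\omega$.* Let $\hat\mu'$ come from a second independent sample, and let $\nu=\mu+\hat\mu+\hat\mu'$. The class $\mathcal G(\nu)$ contains $\mathcal G(\mu+\hat\mu)$. It is unchanged when corresponding points of the two samples are swapped. So Jensen's inequality and symmetrization give
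$$\mathbb E\,\omega\le\mathbb E\sup_{g\in\mathcal G(\nu)}|\langle\hat\mu-\hat\mu',g\rangle|\le2\,\mathbb E\sup_{g\in\mathcal G(\nu)}\Big|\frac1n\sum_i\xi_ig(v_i)\Big|, \tag{3.10}$$
where the $\xi_i$ are independent uniform signs.

Fix both samples, and let $\phi(u)=\big(1,(A_{uv}\sqrt{\nu(v)})_v\big)$. Then $\|\phi(u)\|_2\le2$. Every member of $\mathcal F(\nu)$ has the form $\langle h,\phi(\cdot)\rangle$ with $\|h\|_2\le2$.

To approximate such a function within $\alpha$ on the sample, start from $h'=0$. As long as $|\langle h-h',\phi(v_i)\rangle|>\alpha$ for some $i$, add $\pm(\alpha/4)\phi(v_i)$ to $h'$, using the sign of that inner product. Each step decreases $\|h-h'\|_2^2$ by at least $\alpha^2/4$, so there are at most $16/\alpha^2$ steps.

It follows that $\mathcal G(\nu)$ has an $\alpha$-cover, in the sup norm on the sample, of size $\mathcal N(\alpha)\le(2n+1)^{16k/\alpha^2}$. Its members are bounded by $4$. Dudley's entropy integral now bounds (3.10) by
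$$O\Big(\frac1n+\frac1{\sqrt n}\int_{1/n}^4\sqrt{\log(2\mathcal N(\alpha))}\,d\alpha\Big)=O\big(\sqrt{k/n}\,\log^{3/2}n\big).\qquad∎$$

**Distance Estimation Algorithm**

1. Let $\eta=\epsilon/7$. Choose $n=\Theta(k\log^3(k/\eta)/\eta^2)$ independent uniform vertices $v_1,\dots,v_n$.
2. Choose $Q=\Theta((k^2+n\log k)/\eta^2)$ independent uniform pairs $(i,j)\in[n]^2$, and query each $(v_i,v_j)$.
3. For an $n\times k$ matrix $z$ whose rows are probability vectors, let $\hat\rho_a(z)=\frac1n\sum_iz_{ia}$. Let $\hat\varrho_{ab}(z)$ be the average of $A_{v_iv_j}z_{ia}z_{jb}$ over the chosen pairs.
4. Output the minimum of $\|\varrho-\hat\varrho(z)\|_1$ over all $z$ and all admissible $(\rho,\varrho)$ with $\|\rho-\hat\rho(z)\|_1\le\eta$.

**Proof of Theorem 3.3:** By Lemma 3.2.1, with probability at least $0.9$ the two sets of profiles are within distance $\eta$. The matrices $z$ describe all the $\hat\mu$-partitions, and we write $\varrho(z)$ for their true edge profiles.

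For a fixed $0/1$ matrix $z$,
$$\mathbb E\|\hat\varrho(z)-\varrho(z)\|_1\le\sum_{a,b}\sqrt{\varrho_{ab}(z)/Q}\le k/\sqrt Q\le\eta/2.$$
Changing one chosen pair changes this norm by at most $2/Q$. By McDiarmid's inequality, the norm exceeds $\eta$ with probability at most $e^{-Q\eta^2/8}$. So, with probability at least $0.9$, it is at most $\eta$ for all $k^n$ such matrices.

The same bound then holds for every $z$. Indeed, $A$ has zero diagonal, so $\hat\varrho(z)-\varrho(z)$ is its own expectation under independent rounding of the rows of $z$.

Assume both events, and let $\delta^*$ be the minimum in Proposition 2.1. Transferring an optimal $\mu$-partition to the sample shows that the output is at most $\delta^*+2\eta$.

Conversely, transfer the minimizing $z$ to a $\mu$-partition $y$. Then $\|\rho(y)-\rho\|_1\le2\eta$ and $\|\varrho(y)-\hat\varrho(z)\|_1\le2\eta$. Moving at most $\eta$ mass makes the sizes equal to $\rho$, and changes $\varrho(y)$ by at most $4\eta$. Hence $\delta^*$ exceeds the output by at most $6\eta$.

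The total error is at most $6\eta+o(1)\le\epsilon$. To test, estimate the distance within $\epsilon/3$ and accept if the estimate is at most $\epsilon/2$. ∎

**Corollary 3.4**

1. *For every $\alpha>0$ there is a constant $\epsilon>0$ such that $Q_{\rm test}(k,\epsilon)=\Omega(k^{2-\alpha})$.*
2. *If $k\to\infty$ and $k^{-1/2}\le\epsilon\to0$, then $Q_{\rm test}(k,\epsilon)=k^{2\pm o(1)}/\epsilon^2$.*
3. *There is a constant $c>0$ such that $Q_{\rm est}(k,\epsilon)=\tilde\Theta(k^2/\epsilon^2)$ whenever $k^{-1/2}\le\epsilon\le c/\log^7k$.*

**Proof:** For Item 1, apply Theorem 3.1 with a constant $r\ge2/\alpha$. For Item 2, apply it with
$$r=\big\lfloor\min\{\log_C(1/\epsilon),\sqrt{\log_Ck}\}\big\rfloor.$$
This choice also gives the bound displayed in Section 1.1. For Item 3, apply Theorem 3.2 with $r=\lceil\log_2k\rceil$. The upper bounds follow from Theorem 3.3. ∎

## 3.3 Various Comments

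**Vertices versus queries.** For fixed $\epsilon$, the algorithm of Section 3.2 touches only $\tilde O(k)$ vertices. So no argument that only counts inspected vertices could prove Theorem 3.1. For small fixed $\epsilon$, the theorem says that adaptivity saves at most a factor of $k^{O(1/\log(1/\epsilon))}$, in the worst case, over reading the whole sampled subgraph.

**The remaining gap for testing.** The two lower bounds differ only through $\Delta$. For a tester, the planted partition must satisfy every constraint. In our construction this forces $t=1$ and $\Delta=2^{-r}$. We do not determine the exact exponent of $k$ for a fixed $\epsilon$, nor whether the loss of $2^{O(\sqrt{\log k})}$ is necessary.

**Very small $\epsilon$.** Our lower bounds remain valid for $\epsilon<k^{-1/2}$, but there the second term of Theorem 3.3 dominates. We do not determine the complexity in that range.

# Bibliography

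[AKNS01] N. Alon, M. Krivelevich, I. Newman, and M. Szegedy. Regular languages are testable with a constant number of queries. *SIAM Journal on Computing*, 30(6), 2001.

[BK26] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[BW26] X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

[FM08] E. Fischer and A. Matsliah. Testing graph isomorphism. *SIAM Journal on Computing*, 38(1), 2008.

[FR19] D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[FR21] N. Fiat and D. Ron. On efficient distance approximation for graph properties. In *Proceedings of SODA*, 2021.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998. Preliminary version, 1996.

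[GS25] L. Gishboliner and A. Shapira. Polynomial property testing. arXiv:2508.16878, 2025.

[He26] S. He. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

[SS24] A. Shapira and H. Stagni. A tight bound for testing partition properties. In *Proceedings of SODA*, 2024.

[Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
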